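# Fragility of Gaussian Process Rewards in Robust Bayesian Satisficing

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Bayesian satisficing models the reward by a Gaussian process (GP) and selects the action of least fragility under distribution shift. Existing analyses bound the fragility by the RKHS norm of the reward. For a draw from the GP itself, this norm is about $\sqrt n$ on $n$ contexts and infinite on a continuum. This paper determines how fragile such a draw is. For every context kernel and reference distribution, the squared fragility is an information gain, up to logarithmic factors. For Matérn kernels we obtain exact asymptotics, in which the reference enters through the same functional as in Zador's quantization theorem. For the exponential kernel on an interval, the constant is given by the variance of Chernoff's distribution. We also show that the fragility of every action is nearly the same deterministic function of its nominal reward. Hence the action that ignores robustness has nearly minimal fragility, even when this minimum is very large. These results identify the coefficient of the distribution shift in the lenient regret.

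## 1 Introduction

*Bayesian optimization* (BO) places a GP prior on an unknown reward and uses the posterior to choose evaluations. Its theory has two standard settings: the reward is either drawn from the prior, or is a fixed function of bounded norm in the *reproducing kernel Hilbert space* (RKHS) [3]. In contextual BO the reward also depends on a random context, whose law may differ from the reference distribution given to the learner. *Distributionally robust* BO protects against all laws in a *maximum mean discrepancy* (MMD) ball [4].

*Robust satisficing* (RS) [2] replaces the ball by an aspiration level $\tau$. It minimizes the *fragility*, which is the largest shortfall below $\tau$ per unit of shift. Saday, Yıldırım and Tekin [1] brought this objective to BO with their algorithm RoBOS. Later work studies input perturbations [7, 8] and statistical guarantees for RS [9]. The analyses in [1, 4] use the RKHS setting and, like [5], bound the effect of a shift by the RKHS norm. This bound says little about rewards drawn from the prior. Their fragility is finite at every positive margin, but its size does not seem to have been studied. We ask: *how fragile is a reward drawn from the model's own prior, and how much of that fragility can the choice of action remove?*

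The closest results we know are in probability theory. By the duality of Zhu et al. [6], fragility is the least RKHS norm of a function that, up to an additive constant, lies below the reward within a given mean gap. Lifshits and Setterqvist [10] prove an asymptotic law for the least energy of a function in a uniform tube around Brownian motion. Nikitin [11] studies one-sided constraints for Brownian motion without a bound on the mean gap. Fragility is also conjugate to the localized Gaussian width of a convex hull. Bellec [12] bounds that width in terms of the number of vertices, sharply under a restricted isometry condition. Our results cover arbitrary kernels on finite sets, and Matérn fields of every smoothness and dimension.

**Contributions.**

- We show that the fragilities of all actions, pure or randomized, are governed at all aspiration levels by one deterministic *fragility profile* (Theorem 2). Among pure actions, RS improves on *stochastic optimization* (SO) by at most twice the Gaussian width of the action set, plus a logarithmic term.
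- We characterize the profile by an information gain, for every kernel and every reference on a finite context set (Theorem 3).
- We find the exact asymptotics of the profile for Matérn kernels, with an explicit constant for the exponential kernel on an interval (Theorem 4).
- We replace the coefficient of the shift in the lenient regret bound of [1], which is of order $\sqrt n$ under the prior, by the profile. We also give a matching lower bound (Corollary 2).

**Organization.** Section 2 sets up the model. Section 3 states the results on fragility, and Section 4 applies them to regret. Section 5 discusses limitations. Complete proofs are in the appendix.

## 2 Problem definition

Let $\mathcal X$ be a finite action set. The context set $\mathcal C$ is either finite with $n\ge2$ elements, or is $[0,1]^d$ with a Matérn kernel. For a reward $f:\mathcal X\times\mathcal C\to\mathbb R$, write $f_x=f(x,\cdot)$. For a distribution $\pi$ on $\mathcal X$, write $f_\pi=\sum_x\pi_xf_x$. Let $\langle Q,h\rangle=\int h\,dQ$, and let $\Delta(Q,P)$ be the MMD of the context kernel $k_{\mathcal C}$.

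**Optimization objective.** Fix a reference distribution $P$. For a continuous function $h$ and a *margin* $m\ge0$, define
$$
\kappa_P(m;h):=\Big(\sup_{Q\ne P}\frac{\langle P-Q,h\rangle-m}{\Delta(Q,P)}\Big)^+ . \tag{1}
$$
The fragility of [1] is $\kappa_\tau(x)=\kappa_P(\langle P,f_x\rangle-\tau;f_x)$, with value $+\infty$ when the margin is negative. RS attains $\kappa_\tau=\min_x\kappa_\tau(x)$. SO selects an action $\hat x$ attaining $Z=\max_x\langle P,f_x\rangle$.

**Regret measures.** In round $t$ the reference is $P_t$, the true distribution is $P_t^*$, and $\epsilon_t=\Delta(P_t^*,P_t)$. Let $\kappa_{\tau,t}$, $Z_t$ and $\hat x_t$ be the quantities above for $P_t$. The lenient and robust satisficing regrets used in [1] are
$$
R^l_T=\sum_{t=1}^T\big(\tau-\langle P_t^*,f_{x_t}\rangle\big)^+,\qquad
R^{rs}_T=\sum_{t=1}^T\big(\tau-\kappa_{\tau,t}\epsilon_t-\langle P_t^*,f_{x_t}\rangle\big)^+ .
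$$

**Regularity assumptions.** We take $f\sim GP(0,k_{\mathcal X}k_{\mathcal C})$, which is the surrogate model of [1]. Both kernels are strictly positive definite, and $k_{\mathcal X}(x,x)=1$. When $\mathcal C$ is finite we assume $k_{\mathcal C}(c,c)\le1$. References do not depend on $f$, but true distributions may. Put
$$
\|\pi\|^2:=\sum_{x,x'}\pi_x\pi_{x'}k_{\mathcal X}(x,x')\le1,\qquad
W:=\mathbb E\max_x\zeta(x)\le\sqrt{2\log|\mathcal X|},
$$
where $\zeta\sim GP(0,k_{\mathcal X})$.

**Fragility profile.** For $h\sim GP(0,k_{\mathcal C})$, let
$$F_P(m):=\mathbb E\,\kappa_P(m;h).$$
The MMD $\Delta(Q,P)$ is the standard deviation of $\langle P-Q,h\rangle$. Every ratio in (1) therefore has variance one, which leads to the following lemma.

**Lemma 1.** *On $(0,\infty)$ the profile is finite, convex and nonincreasing, and it tends to $0$ at infinity. For $\delta\in(0,1)$, with probability at least $1-\delta$, for all $m>0$,*
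$$
|\kappa_P(m;h)-F_P(m)|\le r_\delta(F_P(m)),\qquad r_\delta(u):=1+2\sqrt{\log(2(1+u)/\delta)} .
$$

**Information gain.** Let $\mathcal C$ be finite, and choose $\phi_c\in\mathbb R^n$ with $\phi_c^{\mathsf T}\phi_{c'}=k_{\mathcal C}(c,c')$. A *design* $v\in[0,\infty)^{\mathcal C}$ observes each $h(c)$ with Gaussian noise of precision $v_c$. With $\Sigma_v=\sum_cv_c\phi_c\phi_c^{\mathsf T}$, its posterior variance and information gain are
$$
\sigma_v(c)^2=\phi_c^{\mathsf T}(I+\Sigma_v)^{-1}\phi_c,\qquad \gamma(v)=\tfrac12\log\det(I+\Sigma_v).
$$
The maximum information gain $\gamma_N$ of $k_{\mathcal C}$ is the maximum of $\gamma(v)$ over integer designs with $\sum_cv_c=N$. We also need a version that depends on the reference:
$$
\Gamma_P(m):=\inf\big\{k^2:\ k\ge0,\ \exists v\text{ with }\gamma(v)\le k^2\text{ and }\langle Q,\sigma_v\rangle\le m+k\Delta(Q,P)\ \ \forall Q\big\}.
$$
This is the information needed to bring the mean posterior standard deviation robustly below $m$.

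## 3 Fragility analysis

The first theorem reduces the fragility of every action to the profile.

**Theorem 2.** *Fix $P$ and $\delta\in(0,1)$. Let*
$$
\tilde\kappa(\pi,m):=\|\pi\|\,F_P(m/\|\pi\|),\qquad \rho_\delta(u):=W+6\sqrt{\log(10(1+u)/\delta)} .
$$
*With probability at least $1-\delta$, for all distributions $\pi$ on $\mathcal X$ and all $m>0$,*
$$
|\kappa_P(m;f_\pi)-\tilde\kappa(\pi,m)|\le\rho_\delta(\tilde\kappa(\pi,m)).
$$

*Proof Sketch:* We compare the product process with the sum of a context process and an action process, as in [13, 14]. Lemma 1 controls the first, and the second contributes $W$. ∎

The theorem is uniform in $m$, so it applies to margins that depend on $f$. No action has a larger margin than $\hat x$, which gives $\kappa_\tau(x)\ge\kappa_P(Z-\tau;f_x)$ for all $x$. Since pure actions have $\|\pi\|=1$, we obtain the following.

**Corollary 1.** *On the event of Theorem 2, for every $\tau<Z$ and with $F=F_P(Z-\tau)$,*
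$$
F-\rho_\delta(F)\le\kappa_\tau\le\kappa_\tau(\hat x)\le F+\rho_\delta(F).
$$

Thus, when $F$ is large compared with $W+\sqrt{\log(10/\delta)}$, the best pure action removes only a small fraction of the fragility of the SO action. Randomization can do much more. The uniform mixture of $K$ uncorrelated actions with margins at least $m$ has $\tilde\kappa\le K^{-1/2}F_P(K^{1/2}m)$. In general, minimizing $\tilde\kappa$ is a mean–variance problem, because it involves $\pi$ only through its nominal reward and its prior variance.

Next we determine the size of the profile.

**Theorem 3.** *Let $|\mathcal C|=n$ and $b:=1+\sqrt{2\log(8n)}$.*

*(a) For every $P$ and $m\in(0,1]$, with a universal constant $C$,*
$$
\frac{F_P(2bm)-1}{b+3}\ \le\ \sqrt{\Gamma_P(m)}\ \le\ C\log\Big(\frac{2n}{m}\Big)\Big(1+F_P\Big(\frac m{2b}\Big)\Big).
$$

*(b) For every $N\ge1$, with $\gamma_N':=2\gamma_N/(1+\log(1+N))$,*
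$$
\sup_PF_P\Big(4b\sqrt{\frac{\gamma_N}N}\Big)\le3\sqrt{\gamma_N}+1,\qquad
\sup_PF_P\Big(\frac1{2b}\sqrt{\frac{\gamma'_N}N}\Big)\ge\frac12\sqrt{\gamma_N'}-2 .
$$

Up to logarithmic factors in the value and the margin, the squared fragility is therefore $\Gamma_P(m)$. For the worst reference it is $\gamma_N$, where $N$ solves $\gamma_N/N\approx m^2$. No eigenvalue decay or smoothness is assumed.

*Proof Sketch:* A design splits $h$ into a part of RKHS norm $O(\sqrt{\gamma(v)})$ and a residual bounded by $b\sigma_v$. This bounds the fragility from above. Conversely, each design yields a random reweighting of the contexts that is small in MMD but lowers the reward substantially. For a given reference, we find the appropriate design as a saddle point. Its weights are regularized $\ell_1$ Lewis weights (cf. [15]). ∎

For Matérn kernels the logarithmic factors can be removed. Let $\nu,a,\theta>0$, $s=\nu+d/2$, $\alpha=d/(d+\nu)$, and
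$$
k_{\mathcal C}(c,c')=(2\pi)^{-d}\int_{\mathbb R^d}e^{i\omega\cdot(c-c')}\,\theta^2(a^2+|\omega|^2)^{-s}\,d\omega .
$$

**Theorem 4.** *There is a constant $C_{\nu,d}\in(0,\infty)$, depending only on $\nu$ and $d$, such that for every reference with a continuous density $p$ on $\mathcal C=[0,1]^d$,*
$$
F_P(m)\sim C_{\nu,d}\Big(\frac{\theta\,\|p\|_\alpha}{m}\Big)^{d/(2\nu)}\quad\text{as }m\downarrow0,\qquad \|p\|_\alpha:=\Big(\int p^\alpha\Big)^{1/\alpha}. \tag{2}
$$
*Let $V$ be the variance of Chernoff's distribution, the law of $\arg\min_u\{\mathsf B(u)+u^2\}$ for a two-sided standard Brownian motion $\mathsf B$. Then*
$$C_{1/2,1}=4V^{3/2}.$$
*Moreover, $F_P(m)\le Cm^{-d/(2\nu)}$ for all $m\le1$ and all references, on the cube or on any finite subset of it, with $C=C(\nu,d,a,\theta)$.*

*Proof Sketch:* Duality turns (1) into an obstacle problem with a random obstacle. On cubes its expected value is superadditive, so it has a scaling limit. Local solutions can be glued at negligible cost. When $\nu=1/2$ and $d=1$, the solution comes from the convex minorant of Brownian motion with parabolic drift. ∎

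The functional $\|p\|_{d/(d+\nu)}$ is the one in Zador's theorem on quantization with distortion exponent $\nu$ [17]. By Theorem 2, the equivalence (2) also holds almost surely with $\kappa_P(m;f_x)$ in place of $F_P(m)$, for every $x$.

**Example 1.** For $k_{\mathcal C}(c,c')=e^{-|c-c'|/\ell}$ on $[0,1]$ we have $\theta^2=2/\ell$. Since $V\approx0.26356$ [19], the constant is $4V^{3/2}\approx0.541$. Almost surely, every action satisfies
$$
m\,\kappa_P(m;f_x)\to4V^{3/2}\sqrt{2/\ell}\,\Big(\int p^{2/3}\Big)^{3/2}\quad\text{as }m\downarrow0 .
$$

Theorem 4 also applies to the objective of [4]. The worst loss over an MMD ball of radius $r>0$ is concave and nondecreasing in $r$, so it equals $\inf_{m>0}\{m+r\kappa_P(m;f_x)\}$. As $r\downarrow0$, it is almost surely asymptotic to a constant times $r^{2\nu/(2\nu+d)}$. The constant is the same for all actions.

## 4 Regret analysis

Let $\mathcal C$ be finite. The bound on $R_T^l$ in [1, Theorem 4] adds $B'\sum_t\epsilon_t$ to the bound on $R_T^{rs}$. Here $B'$ is the largest RKHS norm of a section $f_x$. Under the prior, each squared norm has a $\chi^2_n$ law. The profile gives the correct coefficient.

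**Corollary 2.** *Fix $P_1,\dots,P_T$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the following hold for all $\tau<\min_tZ_t$, where $F_t=F_{P_t}(Z_t-\tau)$ and $\rho_t=\rho_{\delta/T}(F_t)$.*

1. *For all actions and true distributions, $R_T^l\le R_T^{rs}+\sum_t(F_t+\rho_t)\epsilon_t$.*
2. *For every action sequence there are $P_t^*\ne P_t$, depending on $f$ and $x_t$, such that $R_T^l\ge\sum_t(F_t-\rho_t)\epsilon_t$.*
3. *For all true distributions, the SO actions $\hat x_t$ satisfy $R_T^{rs}\le2\sum_t\rho_t\epsilon_t$.*

For RoBOS, the term $R_T^{rs}$ in part 1 is sublinear by [1, Theorem 3], with constants that depend on $n$. For Matérn kernels, Theorem 4 bounds the profile, and hence the shift coefficient, independently of $n$. Part 2 applies even to a learner that knows $f$.

## 5 Conclusion, limitations, and future research

Under the GP prior, fragility is essentially the square root of an information gain. It is nearly determined by an action's nominal reward and prior variance.

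Our results require the MMD kernel to be the context kernel of the prior, as in [1], and the reference to be independent of the reward. Corollary 1 allows a large relative gain from RS when $F$ is comparable to $W$. It also makes no claim about a specified reward function, so it does not conflict with the experiments in [1].

We do not know which logarithmic factors in Theorem 3 are necessary, or the value of $C_{\nu,d}$ in other cases. Another open direction is the fragility of a GP under the MMD of a different kernel.

## A Table of notations

| Notation | Description |
|---|---|
| $\kappa_P(m;h)$ | fragility of $h$ at margin $m$ |
| $F_P(m)$ | its expectation for $h\sim GP(0,k_{\mathcal C})$ |
| $W$ | Gaussian width of the action set |
| $\sigma_v$, $\gamma(v)$ | posterior standard deviation and information gain of design $v$ |
| $\gamma_N$, $\Gamma_P(m)$ | maximum and reference-dependent information gain |
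| $s$, $\alpha$ | $\nu+d/2$ and $d/(d+\nu)$ |

## B Proofs

### B.1 Auxiliary Gaussian inequalities

**Concentration** [20, Chapters 3 and 5]. Let $S=\sup_i(X_i+t_i)$, where $(X_i)$ is a countable centered Gaussian family with variances at most one and $t_i\in\mathbb R$. If $S<\infty$ almost surely, then $S$ is integrable, $\operatorname{Var}S\le1$, and $\mathbb P(\pm(S-\mathbb ES)\ge t)\le e^{-t^2/2}$. By Cantelli's inequality,
$$
\mathbb P(S\le u)\ge\tfrac12\quad\Longrightarrow\quad\mathbb ES\le u+1. \tag{3}
$$

**Comparison** (Slepian and Gordon; see [13]). Let $(X_{ij})$ and $(Y_{ij})$ be finite centered Gaussian arrays with $\mathbb EX_{ij}X_{i'j'}\le\mathbb EY_{ij}Y_{i'j'}$, and with equality when $i=i'$. For all thresholds $t_{ij}$,
$$
\mathbb P(\forall i,j:Y_{ij}\le t_{ij})\ge\mathbb P(\forall i,j:X_{ij}\le t_{ij}),
$$
$$
\mathbb P(\forall i\,\exists j:Y_{ij}>t_{ij})\ge\mathbb P(\forall i\,\exists j:X_{ij}>t_{ij}).
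$$
Both inequalities extend to countable arrays by monotone limits, first in $j$ and then in $i$. The supremum in (1) can be restricted to a countable weakly dense set of distributions, so these tools apply to it.

### B.2 Proof of Lemma 1

The RKHS is dense in the continuous functions on $\mathcal C$. If $g$ is in the RKHS and $\sup|h-g|\le m/2$, then $\kappa_P(m;h)$ is at most the RKHS norm of $g$. So $\kappa_P(m;h)$ is finite and the concentration inequality applies. Convexity and monotonicity follow from (1). Since $\kappa_P(m;h)=0$ for $m\ge2\sup|h|$, dominated convergence gives $F_P(\infty)=0$.

Put $m_0=\infty$. For integers $1\le j<F_P(0+)$, choose $m_j$ with $F_P(m_j)=j$. If $F_P(0+)<\infty$, also put $m_j=0$ for $j=\lceil F_P(0+)\rceil$. In that case $F_P(0)=F_P(0+)$ by monotone convergence.

Outside an event of probability $\sum_j\delta^2/(2j^2)\le\delta$,
$$
|\kappa_P(m_j;h)-F_P(m_j)|\le2\sqrt{\log(2j/\delta)}\quad\text{for all such }j\ge1 .
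$$
Each $m>0$ lies in an interval $[m_j,m_{j-1}]$, on which $j-1\le F_P\le j$. Monotonicity of $\kappa_P(\cdot\,;h)$ and the bound $j\le1+F_P(m)$ finish the proof. ∎

### B.3 Proof of Theorem 2

Let $\ell_Q(h)=\langle P-Q,h\rangle/\Delta(Q,P)$. Take $f,h,\zeta$ and $z\sim\mathcal N(0,1)$ independent. With row index $i=(\pi,m)$, define
$$
Y_{i,Q}=\ell_Q(f_\pi)+\|\pi\|z,\qquad X_{i,Q}=\|\pi\|\ell_Q(h)+\langle\pi,\zeta\rangle .
$$
The product form of the kernel gives
$$
\mathbb EY_{i,Q}Y_{i',Q'}-\mathbb EX_{i,Q}X_{i',Q'}
=\big(\|\pi\|\|\pi'\|-\mathbb E\langle\pi,\zeta\rangle\langle\pi',\zeta\rangle\big)\big(1-\mathbb E\ell_Q(h)\ell_{Q'}(h)\big).
$$
This is nonnegative, and it vanishes when $i=i'$.

Write $r=r_{\delta/5}$, $t=\sqrt{2\log(10/\delta)}$ and $\tilde\kappa_i=\tilde\kappa(\pi,m)$. With probability at least $1-2\delta/5$, the event of Lemma 1 holds and $\max_x|\zeta(x)|<W+t$. Since $r$ is concave and nonnegative and $\|\pi\|\le1$, on this event
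$$
\big|\,\|\pi\|\kappa_P(m/\|\pi\|;h)-\tilde\kappa_i\big|\le\|\pi\|\,r(\tilde\kappa_i/\|\pi\|)\le r(\tilde\kappa_i).
$$
Hence $S_i(X):=\sup_Q\{X_{i,Q}-m/\Delta(Q,P)\}$ satisfies
$$
S_i(X)\le\tilde\kappa_i+r(\tilde\kappa_i)+W+t\quad\text{for all }i,
$$
$$
S_i(X)>\tilde\kappa_i-r(\tilde\kappa_i)-W-t\quad\text{for all }i\text{ with }\tilde\kappa_i>r(\tilde\kappa_i).
$$
For the second statement, note that the positive part in (1) is inactive in those rows.

Restrict to a countable dense set of rows. By the comparison inequalities, each statement holds for $Y$ with probability at least $1-2\delta/5$. Also $|z|\le t$ with probability at least $1-\delta/5$. Since $\kappa_P(m;f_\pi)=(S_i(Y)-\|\pi\|z)^+$, with probability at least $1-\delta$ we have
$$
|\kappa_P(m;f_\pi)-\tilde\kappa_i|\le r(\tilde\kappa_i)+W+2t\le\rho_\delta(\tilde\kappa_i).
$$
In rows with $\tilde\kappa_i\le r(\tilde\kappa_i)$, the lower bound holds because fragility is nonnegative.

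Finally, $\kappa_P(m;f_\pi)$ is finite and convex in $(m,\pi)\in(0,\infty)\times\mathbb R^{\mathcal X}$, hence continuous. So is $\tilde\kappa$ on its domain, and the bound extends to all rows. ∎

### B.4 Proof of Theorem 3

Write $h(c)=\phi_c^{\mathsf T}\xi$ with $\xi\sim\mathcal N(0,I_n)$. Then $\Delta(Q,P)=\|\sum_c(Q_c-P_c)\phi_c\|$. For a design $v$, put
$$
A=(I+\Sigma_v)^{-1},\qquad R=I-A=\Sigma_vA,\qquad D=\operatorname{tr}R=\sum_cv_c\sigma_v(c)^2 .
$$
For $u\ge0$ we have $\frac u{1+u}\le\log(1+u)\le\frac u{1+u}(1+\log(1+u))$. Applying this to the eigenvalues of $\Sigma_v$ gives the standard comparison [16]
$$
D\le2\gamma(v)\le D\big(1+\log(1+\|\Sigma_v\|)\big). \tag{4}
$$

**Lemma 5.** *If $m>0$, $k\ge0$ and $\langle Q,\sigma_v\rangle\le m+k\Delta(Q,P)$ for all $Q$, then $F_P(2bm)\le3\sqrt{\gamma(v)}+bk+1$.*

*Proof.* Split $h(c)=\phi_c^{\mathsf T}R\xi+\phi_c^{\mathsf T}A\xi$. The second term has variance at most $\sigma_v(c)^2$, and $\mathbb E\|R\xi\|^2\le D$. By a union bound and Markov's inequality, with probability at least $1/2$ we have both $|\phi_c^{\mathsf T}A\xi|\le b\sigma_v(c)$ for all $c$ and $\|R\xi\|\le2\sqrt D$. On this event, for all $Q$,
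$$
\langle P-Q,h\rangle\le2\sqrt D\,\Delta(Q,P)+b\langle P+Q,\sigma_v\rangle\le2bm+(2\sqrt D+bk)\Delta(Q,P).
$$
Now apply (3) and (4). ∎

**Lemma 6.** *For $v\ne0$, let $\lambda=\sum_cv_c\sigma_v(c)$ and $Q_c=v_c\sigma_v(c)/\lambda$. For every $P$ and $m>0$,*
$$
D-1\le b\lambda m+(1+F_P(m))\big(b\lambda\Delta(Q,P)+\sqrt D\big).
$$

*Proof.* Let $\Pi$ be the projection onto the orthogonal complement of $A\sum_cv_c\phi_c$. Put $u_c=\phi_c^{\mathsf T}A\Pi\xi/\sigma_v(c)$ and $\Lambda=\max_c|u_c|$, which is almost surely positive. Each $u_c$ has variance at most one, so $\mathbb E\Lambda^2\le2\log(2n)+1\le b^2$. Moreover,
$$
\sum_cQ_cu_c=0,\qquad\sum_cQ_cu_c\phi_c=R\Pi\xi/\lambda .
$$
Thus $Q'_c=Q_c(1-u_c/\Lambda)$ is a probability distribution. Multiply the inequality $\langle P-Q',h\rangle\le m+\kappa_P(m;h)\Delta(Q',P)$ by $\lambda\Lambda$ and use the triangle inequality:
$$
\lambda\Lambda\langle P-Q,h\rangle+\xi^{\mathsf T}R\Pi\xi\le\lambda\Lambda m+\kappa_P(m;h)\big(\lambda\Lambda\Delta(Q,P)+\|R\Pi\xi\|\big).
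$$
Take expectations. The first term is odd in $\xi$, so its mean is zero. The second has mean $\operatorname{tr}(R\Pi)\ge D-1$. On the right, apply Cauchy–Schwarz with $\mathbb E\kappa_P(m;h)^2\le(1+F_P(m))^2$ and $\mathbb E\|R\Pi\xi\|^2\le D$. ∎

**Part (a).** The first inequality follows from Lemma 5. For the second, put $K=1+F_P(m/(2b))$ and $\lambda=20b^2K^2/m$. For symmetric $S\succ0$ and a distribution $Q$, consider
$$
\Phi(S,Q)=\operatorname{tr}S^2-2\log\det S+2\lambda\sum_cQ_c\|S\phi_c\|-\lambda^2\Delta(Q,P)^2 .
$$
This function is convex in $S$ and concave in $Q$. It tends to infinity, uniformly in $Q$, as $S$ leaves compact subsets of the positive definite cone. It therefore has a saddle point $(S,Q)$.

Stationarity with respect to $S^2$ reads
$$S^{-2}=I+\lambda\sum_c\frac{Q_c\,\phi_c\phi_c^{\mathsf T}}{\|S\phi_c\|}.$$
So the design $v_c=\lambda Q_c/\|S\phi_c\|$ has $\sigma_v(c)=\|S\phi_c\|$. Its $\lambda$ and $Q$ in Lemma 6 are the present ones, and $\langle Q,\sigma_v\rangle=D/\lambda$.

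First-order optimality in $Q$ and Cauchy–Schwarz give, for all $Q'$,
$$
\langle Q',\sigma_v\rangle\le D/\lambda+\lambda\Delta(Q,P)\Delta(Q',P)-\lambda\Delta(Q,P)^2 .
$$
Taking $Q'=P$ shows that $\lambda\Delta(Q,P)\le\sqrt D$. Hence
$$
\langle Q',\sigma_v\rangle\le D/\lambda+\sqrt D\,\Delta(Q',P)\quad\text{for all }Q'. \tag{5}
$$
Lemma 6 at margin $m/(2b)$ now gives
$$
D-1\le\tfrac12\lambda m+2bK\sqrt D\le\tfrac12\lambda m+\tfrac14D+4b^2K^2 .
$$
By the choice of $\lambda$, this implies $D\le\lambda m=20b^2K^2$.

Since $\sigma_v(c)\ge\|\phi_c\|(1+\|\Sigma_v\|)^{-1/2}$ and $\|\phi_c\|\le1$, we have $\|\Sigma_v\|\le\lambda(1+\|\Sigma_v\|)^{1/2}$. Thus $1+\|\Sigma_v\|\le(1+\lambda)^2$. By (4) and (5),
$$\Gamma_P(m)\le20b^2K^2(1+\log(1+\lambda)).$$
Finally, $K\le1+\mathbb E\|\xi\|\le1+\sqrt n$. So $b^2$ and $1+\log(1+\lambda)$ are both $O(\log(2n/m))$.

**Part (b).** Build $v$ by sampling a context of largest current posterior variance $N$ times. Let these variances be $q_1\ge\dots\ge q_N$. Then
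$$
\max_c\sigma_v(c)^2\le\frac1N\sum_tq_t\le\frac2N\sum_t\log(1+q_t)=\frac{4\gamma(v)}N\le\frac{4\gamma_N}N.
$$
Lemma 5 with $k=0$ gives the upper bound.

For the lower bound, let $v$ attain $\gamma_N$. Then $D\ge\gamma_N'$ by (4), and $\lambda\le\sqrt{ND}$ by Cauchy–Schwarz. Apply Lemma 6 with $P=Q$ and $m=(2b)^{-1}\sqrt{\gamma_N'/N}$. Since $b\lambda m\le D/2$, we get $1+F_P(m)\ge\sqrt D/2-1/\sqrt D$. This proves the claim if $D\ge1$. If $D<1$, the claimed lower bound is negative. ∎

### B.5 Proof of Theorem 4

Multiplying the kernel by $\theta^2$ replaces $F_P(m)$ by $F_P(m/\theta)$, so we take $\theta=1$. Regard $h$ as a continuous stationary field on $\mathbb R^d$. Its RKHS is $H^s(\mathbb R^d)$, with $\|g\|^2=(2\pi)^{-d}\int(a^2+|\omega|^2)^s|\hat g|^2$.

**Duality.** We have $\kappa_P(m;h)\le k$ if and only if $\max_Q\min_{\|g\|\le k}\langle P-Q,h-g\rangle\le m$. As in [6], Sion's minimax theorem gives
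$$
\kappa_P(m;h)=\min\{\|g\|:\ \beta\in\mathbb R,\ g+\beta\le h\text{ on }\mathcal C,\ \langle P,h-g-\beta\rangle\le m\}. \tag{6}
$$
We study the penalized value
$$
J(\lambda):=\inf_{m>0}\{\kappa_P(m;h)^2+\lambda m\}=\inf_{g+\beta\le h\text{ on }\mathcal C}\{\|g\|^2+\lambda\langle P,h-g-\beta\rangle\}.
$$

**Local energies.** Let $s'=\lceil s\rceil-1$, and let $U$ be an open cube or $\mathbb R^d$. If $s$ is an integer, put $\mathcal Tg=\nabla^sg$ on $U$. Otherwise, let $\mathcal Tg$ be a constant multiple of
$$\frac{\nabla^{s'}g(c)-\nabla^{s'}g(c')}{|c-c'|^{d/2+s-s'}}\quad\text{on }U\times U.$$
Let $\mathcal D_U(g)=\|\mathcal Tg\|_{L^2}^2$, normalized so that $\mathcal D_{\mathbb R^d}(g)=(2\pi)^{-d}\int|\omega|^{2s}|\hat g|^2\le\|g\|^2$ (see [21]).

The energy $\mathcal D_U$ is unchanged by adding constants and is superadditive over disjoint cubes. It also satisfies $\mathcal D_U(j^\nu g(\cdot/j))=\mathcal D_{U/j}(g)$. On a cube, $H^s$ embeds compactly in $H^{s'}$. Ehrling's lemma therefore gives, for every $\varepsilon>0$,
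$$
\|g\|_{H^{s'}(U)}\le\varepsilon\,\mathcal D_U(g)^{1/2}+C_{\varepsilon,U}\|g\|_{L^1(U)}. \tag{7}
$$
Define
$$
\mathcal E_U(\lambda;h):=\inf\Big\{\mathcal D_U(g)+\lambda\int_U(h-g):\ g\in H^s(U),\ g\le h\Big\}.
$$
This is convex in $h$ and Lipschitz in the uniform norm. Let $e_j(\lambda)$ be its expectation for a cube of side $1/j$, where $j$ is a positive integer.

**Step 1: a limit on cubes.** The field $\tilde h=j^\nu h(\cdot/j)$ has spectral density $(a^2/j^2+|\omega|^2)^{-s}$, which dominates that of $h$. So $\tilde h$ has the law of both $h+h'$ and $h-h'$, for an independent continuous Gaussian field $h'$. For the unit cube $U$, scaling gives
$$\mathcal E_{U/j}(\lambda;h)=\mathcal E_U(\lambda j^{-d-\nu};\tilde h).$$
Convexity and superadditivity now yield, respectively, the two inequalities
$$
e_1(\lambda j^{-d-\nu})\le e_j(\lambda)\le j^{-d}e_1(\lambda). \tag{8}
$$
Fix $\lambda_0>0$ and take $j=\lfloor(\lambda/\lambda_0)^{1/(d+\nu)}\rfloor$. Since $e_1$ is nondecreasing, (8) gives $\liminf_{\lambda\to\infty}e_1(\lambda)/\lambda^\alpha\ge e_1(\lambda_0)/\lambda_0^\alpha$. Hence $e_1(\lambda)/\lambda^\alpha$ converges to its supremum $e_*$. By (8) again,
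$$
e_j(\lambda)/\lambda^\alpha\to e_*j^{-d}\quad\text{for every }j. \tag{9}
$$

The convexity argument also shows that $e_*$ is nonincreasing in $a$. The scaling identity and (9) show that it takes the same value at $a$ and at $a/j$. So $e_*$ does not depend on $a$.

Suppose $\mathcal E_U(1;h)=0$. Then $h$ is an $L^1$ limit of functions whose energies tend to zero. By (7) and weak compactness, $\mathcal D_U(h)=0$, so $h$ is a polynomial of degree less than $s$ on $U$. This has probability zero, and therefore $e_*>0$.

**Step 2: finiteness and the uniform bound.** Split $h=h_0+h_1$ into frequencies $|\omega|\le j$ and $|\omega|>j$. On the unit cube, stationarity gives
$$\mathbb E\mathcal D_U(h_0)\le(2\pi)^{-d}\int_{|\omega|\le j}|\omega|^{2s}(a^2+|\omega|^2)^{-s}\,d\omega\le Cj^d.$$
The field $j^\nu h_1(\cdot/j)$ has spectral density at most $|\omega|^{-2s}\mathbf 1_{|\omega|>1}$. Its variance is bounded and its canonical metric is Hölder, uniformly in $j$. By Dudley's entropy bound, the variables
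$$M_z:=\sup\{|h_1(c)|:jc-z\in[-1,1]^d\}$$
satisfy $\mathbb EM_z^2\le Cj^{-2\nu}$.

Choose a smooth $\chi\ge0$, supported in $(-1,1)^d$, whose integer translates sum to one. Set
$$
g=h_0-\sum_{z\in\{0,\dots,j\}^d}M_z\,\chi(j\,\cdot-z).
$$
Then $g\le h$ on $\mathcal C$, and $\mathbb E(h-g)(c)\le Cj^{-\nu}$ for every $c\in\mathcal C$. By bounded overlap, the squared $H^{\lceil s\rceil}$ norm of $\sum_zM_z\chi(\cdot-z)$ is at most $C\sum_zM_z^2$. By scaling, the sum subtracted from $h_0$ has energy at most $Cj^{2\nu}\sum_zM_z^2$. Thus $\mathbb E\mathcal D_U(g)\le Cj^d$. It follows that $e_1(j^{d+\nu})\le Cj^d$, so $e_*<\infty$.

Since $\mathbb E\|g\|^2_{L^2(U)}\le C$, the restriction of $g$ to the cube has a Sobolev extension with $\mathbb E\|g\|^2\le Cj^d$. Markov's inequality, (6) and (3) give $F_P(C'j^{-\nu})\le C'j^{d/2}$ for every $P$. Restricting the contexts to a finite subset only removes distributions from (1). This proves the last claim of the theorem.

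**Step 3: a general density.** We show that
$$
\mathbb EJ(\lambda)\sim e_*\lambda^\alpha\int p^\alpha\quad\text{as }\lambda\to\infty. \tag{10}
$$
For the lower bound, partition $\mathcal C$ into cubes $U_i$ of side $1/j$. Superadditivity gives $J(\lambda)\ge\sum_i\mathcal E_{U_i}(\lambda\inf_{U_i}p;h)$. Apply (9), and then let $j\to\infty$.

For the upper bound, fix $j$ and $\eta\in(0,1)$. Take open cubes of side $1/j$ centered on a grid of spacing $(1-\eta)/j$, and let $U_i$ be those meeting $\mathcal C$. Choose smooth $\chi_i\ge0$, compactly supported in $U_i$, with $\sum_i\chi_i\le1$ everywhere and equality on $\mathcal C$. We claim that for all $g_i\in H^s(U_i)$,
$$
\Big\|\sum_i\chi_ig_i\Big\|^2\le(1+\eta)\sum_i\mathcal D_{U_i}(g_i)+C_{j,\eta}\sum_i\|g_i\|_{L^1(U_i)}^2. \tag{11}
$$

To prove this, extend $\mathcal Tg_i$ by zero outside its domain. Then $\mathcal T(\chi_ig_i)$ equals $\chi_i(c)\mathcal Tg_i$ plus a remainder whose $L^2$ norm is at most $C\|g_i\|_{H^{s'}(U_i)}$. For integer $s$ this is Leibniz's rule. For noninteger $s$ the remainder has three parts.

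- The function $\nabla^{s'}(\chi_ig_i)-\chi_i\nabla^{s'}g_i$ has $H^1$ norm at most $C\|g_i\|_{H^{s'}(U_i)}$, which bounds its fractional seminorm.
- On $U_i\times U_i$, the term $(\chi_i(c)-\chi_i(c'))\nabla^{s'}g_i(c')$ contributes a kernel of order $|c-c'|^{2-d-2(s-s')}$, which is locally integrable.
- Outside $U_i\times U_i$, the contributing pairs have one point in $\operatorname{supp}\chi_i$ and the other outside $U_i$. They are a fixed distance apart, so the kernel is integrable there too.

Since $\sum_i\chi_i\le1$, convexity gives $|\sum_i\chi_i\mathcal Tg_i|^2\le\sum_i|\mathcal Tg_i|^2$ pointwise. Also $\|g\|^2\le(1+\varepsilon)\mathcal D_{\mathbb R^d}(g)+C_\varepsilon\|g\|_{L^2}^2$ for every $\varepsilon>0$. Absorbing the lower-order terms by (7) proves (11).

Now put $p_i=\eta+\sup_{U_i\cap\mathcal C}p$. Let $g_i$ attain $\mathcal E_{U_i}(\lambda p_i;h)$ to within $1$. Comparison with the constant function $\inf_{U_i}h$ gives $\int_{U_i}(h-g_i)\le2\sup_{U_i}|h|+1$ once $\lambda\eta\ge1$. Hence $\|g_i\|_{L^1(U_i)}\le3\sup_{U_i}|h|+1$.

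The function $g=\sum_i\chi_ig_i$ lies below $h$ on $\mathcal C$, and $\langle P,h-g\rangle\le\sum_ip_i\int_{U_i}(h-g_i)$. By (11),
$$
\mathbb EJ(\lambda)\le(1+\eta)\sum_ie_j(\lambda p_i)+C'_{j,\eta}.
$$
Apply (9) and let $j\to\infty$ to get
$$\limsup_{\lambda\to\infty}\lambda^{-\alpha}\mathbb EJ(\lambda)\le(1+\eta)(1-\eta)^{-d}e_*\int_{\mathcal C}(p+\eta)^\alpha.$$
Letting $\eta\downarrow0$ proves (10).

**Step 4: from the penalty to the margin.** Let $\bar J(\lambda)=\inf_{m>0}\{F_P(m)^2+\lambda m\}$. For $\eta\in(0,1)$, Lemma 1 shows that
$$Y_\eta:=\sup_{m>0}\big(|\kappa_P(m;h)-F_P(m)|-\eta F_P(m)\big)^+$$
has a finite second moment. The triangle inequality in $\mathbb R^2$ gives
$$(1-\eta)\sqrt{\bar J}-Y_\eta\le\sqrt J\le(1+\eta)\sqrt{\bar J}+Y_\eta.$$
So (10) implies $\bar J(\lambda)\sim e_P\lambda^\alpha$, where $e_P=e_*\int p^\alpha$. In particular, $|\bar J(\lambda)-e_P\lambda^\alpha|\le\eta\lambda^\alpha+C_\eta$ for all $\lambda>0$.

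Since $F_P^2$ is convex and nonincreasing, as $m\downarrow0$,
$$
F_P(m)^2=\sup_{\lambda>0}\{\bar J(\lambda)-\lambda m\}\sim\sup_{\lambda>0}\{e_P\lambda^\alpha-\lambda m\}=(1-\alpha)\alpha^{d/\nu}e_P^{1+d/\nu}m^{-d/\nu}.
$$
This is (2), with
$$
C_{\nu,d}^2=(1-\alpha)\alpha^{d/\nu}e_*^{1+d/\nu}. \tag{12}
$$

**Step 5: the constant for $\nu=1/2$ and $d=1$.** Here $h$ is an Ornstein–Uhlenbeck process, so $h(t)=h(0)+\mathsf B(t)-a\int_0^th$. On $U=(0,1)$, shifting competitors by $h-\mathsf B$ gives
$$|\mathcal E_U(\lambda;h)^{1/2}-\mathcal E_U(\lambda;\mathsf B)^{1/2}|\le\mathcal D_U(h-\mathsf B)^{1/2}.$$
The right side is square integrable and does not depend on $\lambda$. Therefore $e(\lambda):=\mathbb E\mathcal E_U(\lambda;\mathsf B)\sim e_*\lambda^{2/3}$.

Let $g_\lambda$ be the minimizer, which we construct below. Then $e(\lambda')\le e(\lambda)+(\lambda'-\lambda)\mathbb E\int(\mathsf B-g_\lambda)$. Taking $\lambda'=(1\pm\eta)\lambda$ and then $\eta\downarrow0$ shows that $\lambda\,\mathbb E\int(\mathsf B-g_\lambda)\sim\frac23e_*\lambda^{2/3}$. Hence $\mathbb E\mathcal D_U(g_\lambda)\sim\frac13e_*\lambda^{2/3}$.

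Set $\lambda=4L^{3/2}$ and use Brownian scaling. The minimizer $g\le\mathsf B$ of $\int_0^Lg'^2+4\int_0^L(\mathsf B-g)$ then satisfies
$$
\mathbb E\int_0^Lg'^2\sim\tfrac13\,4^{2/3}e_*L\quad\text{as }L\to\infty. \tag{13}
$$

We construct $g$ from the argmin process studied in [18]. For $y\in[0,L]$, let $\psi(y)$ be the leftmost minimizer of $\mathsf B(u)+(u-y)^2$ over $u\in[0,L]$. The map $\psi$ is nondecreasing. Put
$$
g(t)=\max_{0\le y\le L}\Big\{\min_{0\le u\le L}\big[\mathsf B(u)+(u-y)^2\big]-(t-y)^2\Big\}.
$$
Then $g\le\mathsf B$, with equality at every point $\psi(y)$. The expression in braces is concave in $y$, with derivative $2(t-\psi(y))$ almost everywhere. It is therefore maximized at $y(t)=|\{y:\psi(y)<t\}|$, and $g'(t)=2(y(t)-t)$ almost everywhere.

For $\varphi\in H^1(0,L)$, Fubini's theorem gives $\int g'\varphi'=2\int_0^L(\varphi(y)-\varphi(\psi(y)))\,dy$. The first variation of the objective at $g$ is thus
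$$
2\int g'\varphi'-4\int\varphi=-4\int_0^L\varphi(\psi(y))\,dy .
$$
This is nonnegative whenever $g+\varphi\le\mathsf B$. By convexity, $g$ is the minimizer.

The completed graph $\{(y,t)\}$ of $\psi$ is a monotone curve from $(0,0)$ to $(L,L)$. Along it, $\int(y-t)^2(dy-dt)=0$. Hence
$$
\int_0^Lg'^2=4\int_0^L(y(t)-t)^2\,dt=4\int_0^L(\psi(y)-y)^2\,dy .
$$
The variable $\psi(y)-y$ has the law of the minimizer of $\mathsf B(u)+u^2$ over $[-y,L-y]$, for a two-sided Brownian motion. This minimizer is bounded in absolute value by $\sup\{|u|:\mathsf B(u)+u^2\le0\}$, which has all moments. By dominated convergence, $\mathbb E(\psi(y)-y)^2\to V$ as $\min(y,L-y)\to\infty$. These expectations are uniformly bounded, so $\mathbb E\int_0^Lg'^2\sim4VL$.

Comparison with (13) gives $e_*=3\cdot4^{1/3}V$. By (12), $C_{1/2,1}^2=\frac4{27}e_*^3=16V^3$. ∎

### B.6 Proof of Corollary 2

Apply Theorem 2 to each $P_t$ with confidence parameter $\delta/T$.

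For part 1, the definitions give $R_T^l\le R_T^{rs}+\sum_t\kappa_{\tau,t}\epsilon_t$. Corollary 1 bounds $\kappa_{\tau,t}$ by $F_t+\rho_t$.

For part 2, let $k_t=\kappa_{P_t}(Z_t-\tau;f_{x_t})$, so that $k_t\ge F_t-\rho_t$. If $k_t=0$, take any $P_t^*\ne P_t$. Otherwise the supremum in (1) is attained, because the ratio is negative near $P_t$ and continuous elsewhere. Let $P_t^*$ attain it. Since $\langle P_t,f_{x_t}\rangle\le Z_t$,
$$
\tau-\langle P_t^*,f_{x_t}\rangle\ge\langle P_t-P_t^*,f_{x_t}\rangle-(Z_t-\tau)=k_t\epsilon_t .
$$

For part 3, the definition of fragility and Corollary 1 give
$$
\tau-\kappa_{\tau,t}\epsilon_t-\langle P_t^*,f_{\hat x_t}\rangle\le(\kappa_{\tau,t}(\hat x_t)-\kappa_{\tau,t})\epsilon_t\le2\rho_t\epsilon_t .
$$
Summing over $t$ completes the proof. ∎
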